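\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=3cm]{geometry}
\DeclareMathOperator*{\essinf}{ess\,inf}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Et}[1]{\mathbb{E}^{\mathcal{F}_{#1}}}
\newcommand{\ind}{\mathbf{1}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[DRBSDEs: A short proof of well-posedness]{Doubly reflected BSDEs with
inhomogeneous L\'evy noise: A short proof of well-posedness under a
Mokobodzki-type condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{Primary: 60H10. Secondary: 60G44, 60H20.}
\keywords{Doubly reflected BSDE, inhomogeneous L\'evy process, stochastic
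Lipschitz driver, Skorokhod condition, Perron's method}

\begin{abstract}
We give a short proof of the existence and uniqueness theorem of Elmansouri and
Hdhiri for doubly reflected backward stochastic differential equations driven by
a Brownian motion and finitely many inhomogeneous Poisson processes. The
assumptions are theirs: a stochastic Lipschitz driver, weighted square-integrable
data, and completely separated RCLL barriers enclosing a semimartingale with
square-integrable components. Every weight exponent $\beta>2$ is allowed. For a
frozen driver, we take the infimum of all pairs of supermartingales compatible
with the barriers. One perturbation of this least pair gives the Skorokhod
conditions, and another gives the weighted supremum bound. The proof uses neither
penalization nor optimal stopping theory.
\end{abstract}

\maketitle

\section{Introduction}

A doubly reflected backward stochastic differential equation (DRBSDE) describes a
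process $Y$ with a prescribed terminal value, kept between two barriers $L$ and
$U$ by increasing processes $K^+$ and $K^-$ that act only on contact. Cvitani\'c
and Karatzas \cite{CK} introduced these equations in a Brownian filtration. They
solved them for Lipschitz drivers under Mokobodzki's condition, which places a
difference of non-negative supermartingales between the barriers. Hamad\`ene and
Hassani \cite{HH} later treated completely separated continuous barriers, and
Hamad\`ene and Wang \cite{HW} allowed Poisson noise and barriers that are only
right-continuous with left limits (RCLL).

Drivers with random, unbounded Lipschitz coefficients, and the weighted norms
suited to them, go back to El Karoui and Huang \cite{EKH}. The corresponding
DRBSDEs were studied by Marzougue and El Otmani \cite{ME} in the Brownian case.
Recently, Elmansouri and Hdhiri \cite[Theorem 3.8]{EH} established existence and
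uniqueness in the filtration of an inhomogeneous simple L\'evy process, under
assumptions \textbf{(H1)}--\textbf{(H4)} below and for a sufficiently large weight
exponent $\beta$. Their proof penalizes both barriers. It needs uniform bounds on
the penalty terms and uniform convergence of the constraint violations, for which
it refers to earlier papers. It then uses weak compactness and Snell envelopes to
identify the reflecting processes.

The shortest earlier route to results of this kind that we know, and the closest
to ours, is the method of coupled Snell envelopes. It comes from Bismut's work on
Dynkin games \cite{Bi}; see also \cite{CK,KQR}. Dumitrescu, Quenez and Sulem
\cite{DQS} carry it out with jumps, for uniformly Lipschitz drivers and
square-integrable RCLL barriers. One builds two increasing sequences of Snell
envelopes and shows that their limits are RCLL and solve a coupled system. The
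Skorokhod conditions are then imported from optimal stopping theory, separately
for the continuous parts and the jumps of $K^\pm$. As a by-product, the limits form
the least pair of non-negative supermartingales whose difference lies between the
shifted barriers \cite[Section 3]{DQS}, \cite[Proposition 3.14]{GIOQ}.

In this paper we reprove \cite[Theorem 3.8]{EH}, under the same assumptions and for
every $\beta>2$, by using this minimality property alone. The least pair
$(J^+,J^-)$ is obtained at once as an infimum, so there is no iteration and no
coupled system. We then compare $J^+$ with two competitors.
\begin{itemize}
\item The first removes at most $\varepsilon$ of the reflection on an interval
where $Y-L\geq\varepsilon$. This gives the Skorokhod condition, for the continuous
part and the jumps together.
\item The second is $J^+\wedge(J^-+R)$, where $R$ is an explicit supermartingale.
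This gives the weighted supremum bound on $Y$ without the
Burkholder--Davis--Gundy inequality.
\end{itemize}
A single energy inequality supplies the remaining integrability, the contraction
and uniqueness. Beyond basic stochastic calculus, we use only the three classical
martingale theorems recalled in Section \ref{sec:prelim}, all of which the method
of Snell envelopes also needs. No result on BSDEs, optimal stopping or Dynkin games
is invoked.

Several ingredients have well-known sources. Taking an infimum of supersolutions is
Perron's method, or the r\'eduite of potential theory; a stochastic version for
Markovian Dynkin games is in \cite{BS}. The link between minimal supersolutions and
reflected equations is developed in \cite{PX}. Our first competitor is a relative
of Maingueneau's argument in optimal stopping \cite{Ma,KQ}, which tests the
minimality of a Snell envelope against a convex combination built from a family of
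approximate contact times. Truncating the compensator instead lets us work with
one stopping time and an explicit RCLL process. The energy inequality and the
fixed-point step are standard \cite{EKH,ME}, and we bound the reflection terms in
that inequality as in \cite[Lemma 1]{ME}.

Section \ref{sec:prelim} fixes the setting. Section \ref{sec:main} states the
equation and the hypotheses, proves uniqueness, and then proves existence, first
for a frozen driver and afterwards in general (Theorem \ref{thm:main}). The
comparison principle and the applications to games in \cite{EH} are not revisited.

\section{Preliminaries and notation}\label{sec:prelim}

We work in the setting of \cite{EH}, of which only the following features matter.
The horizon $T>0$ is fixed, and the filtration
$\mathbb F=(\mathcal F_t)_{t\leq T}$ on $(\Omega,\mathcal F,\mathbb P)$ satisfies
the usual conditions. It carries a Brownian motion $B$ and independent Poisson
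processes $N^{(1)},\dots,N^{(d)}$ with positive deterministic intensities
$\lambda^{(k)}$, and it has the representation property \textbf{(F3)} below. We
write $\Et{t}$ for conditional expectation given $\mathcal F_t$. Martingales are
taken RCLL, and inequalities between RCLL processes hold for all $t$ outside one
null set. Put $\widetilde N^{(k)}=N^{(k)}-\int_0^\cdot\lambda^{(k)}_sds$ and
\[
\|V_t\|_\lambda^2=\sum_{k=1}^d|V^{(k)}_t|^2\lambda^{(k)}_t,\qquad
M^{Z,V}_t=\int_0^tZ_s\,dB_s+\sum_{k=1}^d\int_0^tV^{(k)}_s\,d\widetilde N^{(k)}_s ,
\]
so that $d\langle M^{Z,V}\rangle_t=(|Z_t|^2+\|V_t\|^2_\lambda)\,dt$.

Let $\alpha$ be the positive process specified in \textbf{(H2)}, and let
$A_t=\int_0^t\alpha_s^2\,ds$. As in \cite{EH}, $A$ is a finite continuous adapted
process, not necessarily bounded. For $\beta\geq0$ we use the following spaces.
\begin{itemize}
\item $\mathcal S^2_\beta$: adapted RCLL processes $Y$ with
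$\E[\sup_te^{\beta A_t}|Y_t|^2]<\infty$. We write $\mathcal S^2=\mathcal S^2_0$.
\item $\mathcal K^2$: predictable non-decreasing RCLL processes $K$ with $K_0=0$
and $\E[K_T^2]<\infty$.
\item $\mathcal G_\beta$: progressive processes $g$ with
$|g|_\beta^2:=\E\int_0^Te^{\beta A_s}|g_s/\alpha_s|^2\,ds<\infty$.
\item $\mathfrak H_\beta$: the Hilbert space of $dt\otimes d\mathbb P$-classes of
triples $\Theta=(Y,Z,V)$ with values in $\mathbb R\times\mathbb R\times\mathbb R^d$,
with $Y$ progressive and $Z,V$ predictable, such that
\[
\|\Theta\|_\beta^2:=\E\int_0^Te^{\beta A_s}
\big(\alpha_s^2|Y_s|^2+|Z_s|^2+\|V_s\|_\lambda^2\big)\,ds<\infty .
\]
\item $\mathfrak D^2_\beta$: quintuples $(Y,Z,V,K^+,K^-)$ with
$Y\in\mathcal S^2_\beta$, $(Y,Z,V)\in\mathfrak H_\beta$ and
$K^\pm\in\mathcal K^2$. This is the solution space of \cite{EH}.
\end{itemize}
On $L$, $U$ and $g$, the superscripts $\pm$ denote positive and negative parts.
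Elsewhere they are labels.

We rely on three classical facts.
\begin{itemize}
\item[\textbf{(F1)}] \emph{Doob's regularization} \cite[Ch.~VI]{DM}. If
$(j_t)_{t\leq T}$ is a non-negative supermartingale, then almost surely the limit
$J_t$ of $j_q$, as $q\downarrow t$ through rationals $q>t$, exists for all $t<T$.
With $J_T=j_T$, the process $J$ is an RCLL supermartingale.
\item[\textbf{(F2)}] \emph{Doob--Meyer decomposition} \cite[Ch.~VII]{DM}. If
$J\in\mathcal S^2$ is a supermartingale with $J_T=0$, then $J_t=\Et{t}[K_T-K_t]$
for some $K\in\mathcal K^2$.
\item[\textbf{(F3)}] \emph{Predictable representation} (part of the setting of
\cite[Section 2]{EH}; see \cite[Ch.~III, \S4]{JS}). Every square-integrable
martingale $M$ equals $M_0+M^{Z,V}$ for some predictable $Z,V$ with
$\E\langle M^{Z,V}\rangle_T<\infty$.
\end{itemize}

\begin{remark}\label{rem:super}
Let $D$ be a non-negative non-increasing process, not necessarily adapted, with
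$\E[D_0^2]<\infty$. By the tower property, $(\Et{t}[D_t])_{t\leq T}$ is a
non-negative supermartingale. It is dominated by $\Et{t}[D_0]$, so any RCLL version
lies in $\mathcal S^2$ by Doob's inequality.
\end{remark}

\section{Doubly reflected BSDEs: Existence and uniqueness}\label{sec:main}

\subsection{Presentation}

\begin{definition}
A solution of the DRBSDE with data $(\xi,f,L,U)$ is an element
$(Y,Z,V,K^+,K^-)$ of $\mathfrak D^2_\beta$ such that, almost surely,
\begin{equation}\label{eq:main}
\left\{
\begin{aligned}
\text{(i)}\ \ &Y_t=\xi+\int_t^Tf(s,Y_s,Z_s,V_s)\,ds+(K^+_T-K^+_t)-(K^-_T-K^-_t)\\
&\qquad\ -\big(M^{Z,V}_T-M^{Z,V}_t\big),\qquad t\in[0,T];\\
\text{(ii)}\ \ &L_t\leq Y_t\leq U_t,\qquad t\in[0,T];\\
\text{(iii)}\ \ &\int_0^T(Y_{t-}-L_{t-})\,dK^+_t=\int_0^T(U_{t-}-Y_{t-})\,dK^-_t=0 .
\end{aligned}
\right.
\end{equation}
\end{definition}

The hypotheses of \cite{EH} read as follows in our notation.
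\begin{itemize}
\item[\textbf{(H1)}] $\xi$ is $\mathcal F_T$-measurable and
$\E[e^{\beta A_T}|\xi|^2]<\infty$.
\item[\textbf{(H2)}] Each process $f(\cdot,y,z,v)$ is progressive, and
\[
|f(t,y,z,v)-f(t,y',z',v')|\leq\kappa_t|y-y'|+\theta_t|z-z'|+\varrho_t\|v-v'\|_\lambda
\]
for non-negative measurable adapted processes $\kappa,\theta,\varrho$. The process
$\alpha^2:=\kappa+\theta^2+\varrho^2$ is bounded below by a positive constant, and
$f(\cdot,0,0,0)\in\mathcal G_\beta$.
\item[\textbf{(H3)}] $L$ and $U$ are real-valued adapted RCLL processes with
\begin{itemize}
\item[(i)] $L_T\leq\xi\leq U_T$;
\item[(ii)] $\sup_te^{\beta A_t}L_t^+$ and $\sup_te^{\beta A_t}U_t^-$
square-integrable;
\item[(iii)] $L_t<U_t$ on $[0,T)$ and $L_{t-}<U_{t-}$ on $(0,T]$.
\end{itemize}
\item[\textbf{(H4)}] There is a process
$\mathsf Y=\mathsf M-\mathsf K^++\mathsf K^-$ with $L\leq\mathsf Y\leq U$ and
$\mathsf Y_T=\xi$, where $\mathsf M$ is a square-integrable martingale and
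$\mathsf K^\pm\in\mathcal K^2$ are continuous.
\end{itemize}

For $\Theta\in\mathfrak H_\beta$, let $f(\Theta)$ be the progressive process
$f(t,\Theta_t)$. The Cauchy--Schwarz inequality gives
$(\kappa|y|+\theta|z|+\varrho\|v\|_\lambda)^2\leq
\alpha^2(\kappa|y|^2+|z|^2+\|v\|_\lambda^2)$. Since $\kappa\leq\alpha^2$,
\begin{equation}\label{eq:lip}
|f(\Theta)-f(\Theta')|_\beta\leq\|\Theta-\Theta'\|_\beta .
\end{equation}
Taking $\Theta'=0$ shows that $f(\Theta)\in\mathcal G_\beta$.

\subsection{An a priori estimate and uniqueness}

\begin{lemma}\label{lem:energy}
Let $\beta>1$, and let $Y\in\mathcal S^2_\beta$ satisfy $dY=-g\,dt-dK+dM$, where
$g\in\mathcal G_\beta$, $K$ is a difference of two elements of $\mathcal K^2$, and
$M=M^{Z,V}$ is a square-integrable martingale. Suppose that
$\int_0^te^{\beta A_s}Y_{s-}\,dK_s\leq\Gamma$ for all $t$, where $\Gamma$ is an
integrable random variable. Then
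\[
\|(Y,Z,V)\|_\beta^2\leq\E\big[e^{\beta A_T}|Y_T|^2\big]
+\frac{|g|_\beta^2}{\beta-1}+2\,\E[\Gamma].
\]
\end{lemma}

\begin{proof}
The martingale $M$ jumps only at the Poisson jump times. These are totally
inaccessible, so the predictable process $K$ does not jump there. Hence
$d[Y]=d[M]+d[K]\geq d[M]$. In It\^o's formula
\[
d\big(e^{\beta A}Y^2\big)=e^{\beta A}\big\{(\beta\alpha^2Y^2-2Yg)\,dt
-2Y_-\,dK+2Y_-\,dM+d[Y]\big\},
\]
use $2Yg\leq(\beta-1)\alpha^2Y^2+(\beta-1)^{-1}|g/\alpha|^2$. This yields, for all
$t$,
\[
\int_0^te^{\beta A_s}\big(\alpha_s^2Y_s^2\,ds+d[M]_s\big)\leq e^{\beta A_t}Y_t^2
+\int_0^T\frac{e^{\beta A_s}g_s^2}{(\beta-1)\alpha_s^2}\,ds+2\Gamma
-2\int_0^te^{\beta A_s}Y_{s-}\,dM_s .
\]
Take expectations at $\tau_n=\inf\{t:A_t+|Y_t|>n\}\wedge T$. Since $A$ and $Y_-$
are bounded on $(0,\tau_n]$, the last integral has mean zero and $[M]$ may be
replaced by $\langle M\rangle$. Almost surely $\tau_n=T$ for large $n$. We conclude
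by monotone convergence on the left and, as $Y\in\mathcal S^2_\beta$, dominated
convergence on the right.
\end{proof}

\begin{corollary}\label{cor:uniq}
\leavevmode
\begin{itemize}
\item[(a)] Let $\beta>1$ and $g,g'\in\mathcal G_\beta$. If $(\Theta,K^+,K^-)$ and
$(\Theta',K'^+,K'^-)$ are solutions with data $(\xi,g,L,U)$ and $(\xi,g',L,U)$, then
\[
\|\Theta-\Theta'\|_\beta\leq(\beta-1)^{-1/2}\,|g-g'|_\beta .
\]
\item[(b)] If \textbf{(H1)}--\textbf{(H3)} hold with $\beta>2$, then
\eqref{eq:main} has at most one solution.
\end{itemize}
\end{corollary}

\begin{proof}
(a) By \eqref{eq:main}-(ii) and (iii), $Y_-\leq Y'_-$ almost everywhere for $dK^+$
and $dK'^-$, while $Y_-\geq Y'_-$ almost everywhere for $dK^-$ and $dK'^+$. Thus
$(Y_--Y'_-)\,d(K^+-K^--K'^++K'^-)\leq0$, and Lemma \ref{lem:energy} applies to
$Y-Y'$ with $\Gamma=0$.

(b) Given two solutions, apply (a) with $g=f(\Theta)$ and $g'=f(\Theta')$. By
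\eqref{eq:lip} and $\beta>2$ we get $\Theta=\Theta'$, and then
\eqref{eq:main}-(i) determines $K^+-K^-$. The measures $dK^+$ and $dK^-$ are
carried by $\{Y_-=L_-\}$ and $\{Y_-=U_-\}$, which are disjoint by
\textbf{(H3)}-(iii). They are therefore the positive and negative parts of
$d(K^+-K^-)$.
\end{proof}

\subsection{Existence via the least pair of supermartingales}

\subsubsection{Case of a frozen driver}

\begin{theorem}\label{thm:frozen}
Assume \textbf{(H1)}, \textbf{(H3)} and \textbf{(H4)} with $\beta>1$. For every
$g\in\mathcal G_\beta$, the DRBSDE with data $(\xi,g,L,U)$ has a solution in
$\mathfrak D^2_\beta$.
\end{theorem}

\begin{proof}
The random variable $G=(\int_0^Te^{\beta A_s}|g_s/\alpha_s|^2ds)^{1/2}$ is
square-integrable, and by Cauchy--Schwarz
\[
\int_t^T|g_s|\,ds\leq G\Big(\int_t^Te^{-\beta A_s}\,dA_s\Big)^{1/2}
\leq e^{-\beta A_t/2}\,G .
\]
Hence the process $X_t:=\Et{t}\big[\xi+\int_t^Tg_s\,ds\big]$ satisfies
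$e^{\beta A_t/2}|X_t|\leq\Et{t}[e^{\beta A_T/2}|\xi|+G]$, and
$X\in\mathcal S^2_\beta$ by Doob's inequality.

Call $(H^+,H^-)$ \emph{admissible} if $H^\pm\in\mathcal S^2$ are non-negative
supermartingales with $H^\pm_T=0$ and
\begin{equation}\label{eq:adm}
L\leq X+H^+-H^-\leq U .
\end{equation}
One admissible pair is
$H^\pm_t=\Et{t}\big[\mathsf K^\pm_T-\mathsf K^\pm_t+\int_t^Tg^\mp_s\,ds\big]$.
Indeed, Remark \ref{rem:super} applies, and $X+H^+-H^-=\mathsf Y$ by
\textbf{(H4)}.

\medskip\noindent\textbf{Step 1: There is a least admissible pair.}
For each $t$, let $j^\pm_t=\essinf H^\pm_t$, the infimum being over all admissible
pairs. For $s\leq t$ and every such pair,
$\Et{s}[j^\pm_t]\leq\Et{s}[H^\pm_t]\leq H^\pm_s$. So $j^\pm$ are non-negative
supermartingales, and $j^\pm_T=0$. By \eqref{eq:adm},
\[
H^+_t\geq j^-_t+L_t-X_t,\qquad H^-_t\geq j^+_t+X_t-U_t .
\]
Taking infima on the left gives $L_t\leq X_t+j^+_t-j^-_t\leq U_t$ a.s.\ for each
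$t$. Let $J^\pm$ be the regularizations of $j^\pm$ given by \textbf{(F1)}. Since
$L$, $U$, $X$ and $H^\pm$ are right-continuous, the last inequalities and
$0\leq j^\pm\leq H^\pm$ pass to right limits along the rationals. Thus $(J^+,J^-)$
is admissible, and
\begin{equation}\label{eq:min}
J^+\leq H^+\quad\text{and}\quad J^-\leq H^-
\qquad\text{for every admissible }(H^+,H^-).
\end{equation}

Set $Y=X+J^+-J^-$, so that \eqref{eq:main}-(ii) holds. By \textbf{(F2)},
$J^\pm_t=\Et{t}[K^\pm_T-K^\pm_t]$ with $K^\pm\in\mathcal K^2$. Then
\[
Y_t+\int_0^tg_s\,ds+K^+_t-K^-_t=\Et{t}\Big[\xi+\int_0^Tg_s\,ds+K^+_T-K^-_T\Big]
\]
is a square-integrable martingale, and \textbf{(F3)} provides $(Z,V)$ satisfying
\eqref{eq:main}-(i).

\medskip\noindent\textbf{Step 2: The Skorokhod conditions hold.}
Fix rationals $s\in[0,T)$ and $\varepsilon>0$. Define the stopping time
$\tau=\tau_{s,\varepsilon}=\inf\{t\geq s:Y_t-L_t<\varepsilon\}\wedge T$ and the
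adapted RCLL processes
\[
C_t=\varepsilon\wedge\big(K^+_{t\wedge\tau}-K^+_{t\wedge s}\big),\qquad
P_t=\ind_{\{t\geq s\}}\big(\Et{t}[C_T]-C_t\big).
\]
We claim that $(J^+-P,J^-)$ is admissible. First, $0\leq P\leq\varepsilon$, and
$P$ vanishes outside $[s,\tau)$ because $C$ is constant on $[\tau,T]$. As
$Y-L\geq\varepsilon$ on $[s,\tau)$, we get $L\leq Y-P\leq U$, which is
\eqref{eq:adm}. Second, $J^+_t-P_t=\Et{t}[D_t]$ with
\[
D_t=K^+_T-K^+_t-\ind_{\{t\geq s\}}(C_T-C_t).
\]
The increments of $C$ are at most those of $K^+$, and the indicator only adds a
downward jump at $s$. So $D$ is non-increasing with $D_T=0$, and Remark
\ref{rem:super} proves the claim.

Now \eqref{eq:min} forces $P=0$. Hence $\E[C_T]=\E[P_s]=0$, that is,
$K^+_\tau=K^+_s$ a.s. Almost surely, then, $dK^+$ charges none of the countably
many intervals $(s,\tau_{s,\varepsilon}]$. These intervals cover
$\{t\in(0,T]:Y_{t-}>L_{t-}\}$: for such a $t$ there are rationals $s<t$ and
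$\varepsilon>0$ with $Y-L\geq\varepsilon$ on $[s,t)$, and so
$t\leq\tau_{s,\varepsilon}$. This proves \eqref{eq:main}-(iii) for $K^+$. The same
argument with $U-Y$, $J^-$, $K^-$ in place of $Y-L$, $J^+$, $K^+$ proves it for
$K^-$.

\medskip\noindent\textbf{Step 3: The solution belongs to $\mathfrak D^2_\beta$.}
Put
\[
\eta=\sup_{t\leq T}e^{\beta A_t/2}\big(|X_t|+L^+_t+U^-_t\big),\qquad
R_t=e^{-\beta A_t/2}\,\Et{t}[\eta].
\]
By \textbf{(H3)}-(ii), $\eta$ is square-integrable. So $R$ is a non-negative
supermartingale by Remark \ref{rem:super}, and $R\in\mathcal S^2_\beta$ by Doob's
inequality. Moreover $R\geq|X|+L^++U^-$, whence $X+R\geq L$ and $X-R\leq U$. A
minimum of two supermartingales is a supermartingale, so the pairs
\[
\big(J^+\wedge(J^-+R),\,J^-\big)\qquad\text{and}\qquad
\big(J^+,\,J^-\wedge(J^++R)\big)
\]
are admissible: the middle term of \eqref{eq:adm} equals $Y\wedge(X+R)$ for the
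first and $Y\vee(X-R)$ for the second. By \eqref{eq:min},
$|Y-X|=|J^+-J^-|\leq R$. Therefore $Y\in\mathcal S^2_\beta$.

Finally, Step 2 gives $Y_-\,d(K^+-K^-)=L_-\,dK^+-U_-\,dK^-$. Lemma
\ref{lem:energy} thus applies with
\[
\Gamma=K^+_T\,\sup_{t\leq T}e^{\beta A_t}L^+_t+K^-_T\,\sup_{t\leq T}e^{\beta A_t}U^-_t ,
\]
which is integrable by \textbf{(H3)}-(ii) and Cauchy--Schwarz. It shows that
$(Y,Z,V)\in\mathfrak H_\beta$.
\end{proof}

\subsubsection{General case}

We now obtain \cite[Theorem 3.8]{EH}, with ``sufficiently large $\beta$'' made
explicit.

\begin{theorem}\label{thm:main}
Let \textbf{(H1)}--\textbf{(H4)} hold for some $\beta>2$. Then the DRBSDE
\eqref{eq:main} with data $(\xi,f,L,U)$ has exactly one solution in
$\mathfrak D^2_\beta$.
\end{theorem}

\begin{proof}
For $\Theta\in\mathfrak H_\beta$, let $\Psi(\Theta)\in\mathfrak H_\beta$ be the
triple $(Y,Z,V)$ given by Theorem \ref{thm:frozen} with $g=f(\Theta)$. By
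Corollary \ref{cor:uniq}(a) and \eqref{eq:lip}, $\Psi$ is well defined and
\[
\|\Psi(\Theta)-\Psi(\Theta')\|_\beta\leq(\beta-1)^{-1/2}\,\|\Theta-\Theta'\|_\beta .
\]
As $\beta>2$, the map $\Psi$ has a fixed point $\Theta$. The solution
$(Y,Z,V,K^+,K^-)\in\mathfrak D^2_\beta$ with frozen driver $f(\Theta)$ satisfies
$(Y,Z,V)=\Theta$ almost everywhere, so it solves \eqref{eq:main}. Uniqueness is
Corollary \ref{cor:uniq}(b).
\end{proof}

\begin{remark}
The continuity of $\mathsf K^\pm$ in \textbf{(H4)} was never used. The separation
\textbf{(H3)}-(iii) served only to recover $K^+$ and $K^-$ from their difference.
Without it, a solution still exists and $(Y,Z,V,K^+-K^-)$ is unique.

The time interval for the condition $L_{t-}<U_{t-}$ is misprinted in hypothesis
\textbf{(H3)} of \cite{EH}, and we have read it as $(0,T]$, as in the introduction
of that paper. The endpoint is necessary for the uniqueness of $K^\pm$: otherwise
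one could add $\ind_{\{L_{T-}=U_{T-}\}}\ind_{\{t=T\}}$ to both $K^+$ and $K^-$.
\end{remark}

\section{Perspective}

Assumption \textbf{(H4)} enters the proof only to provide one admissible pair,
whereas Steps 1 and 2 depend on the right-continuity of the barriers. It is natural
to ask whether similar competitors, taken among strong optional supermartingales,
would shorten the theory for irregular barriers in \cite{GIOQ}. We leave this
question open.

\end{document}
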